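# Time–Approximation Thresholds for Deadline TSP with Expiring Nodes, and a Separation from Orienteering in Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friggstad and Swamy turn an α-approximation for point-to-point orienteering into a 3Φ(α)-approximation for metric deadline TSP, where Φ(α) = 1/(1−e^{−1/α}). Their running time is n^{O(log nΔ)} for integer distances at most Δ. We ask which of the factor 3, the function Φ and the dependence on Δ can be removed.

We first drop the triangle inequality, and consider walks in a graph that may never enter a node after its deadline. Fix 0 < θ ≤ 1, let h = ⌈1/θ⌉, and allow time exp((log Δ)^θ · polylog N) on inputs of size N. Under the Satisfiability Hypothesis, no deterministic algorithm achieves ratio Φ^h(1) − ε, where Φ^h is the h-fold iterate. Conversely, an α-approximation for orienteering yields ratio Φ^h(α) + ε. So the threshold is exactly Φ^h(1) on a class of instances whose orienteering subproblems lie on forests, and it is determined to within an additive 1 on general graphs. With binary lengths, every constant ratio is NP-hard in this model.

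These hard instances are not metric. For the metric problem we prove a separation. On a class of symmetric metrics where orienteering has a randomized PTAS, deadline TSP with two deadlines has none, unless NP ⊆ BPP.

## 1 Introduction

In *deadline TSP*, a vehicle leaves a root at time 0 and seeks a route of maximum reward that reaches each of its nodes by that node's deadline. In *point-to-point (P2P) orienteering*, the route instead has prescribed ends and a single length bound. Friggstad and Swamy [11] reduce the first problem to the second in metric spaces. They guess O(log nΔ) nodes of an optimal route, join them by orienteering solutions, and discard some of these solutions to restore the deadlines. This turns ratio α into 3Φ(α), where

$$\Phi(\alpha)=\frac{1}{1-e^{-1/\alpha}} .$$

Their running time is only "almost" quasi-polynomial, because the exponent contains log Δ.

The reduction rests on a simple fact: time saved early in a route remains available later. This fact does not need a metric. It also holds for *deadline TSP on graphs*, where the route is a walk and a node cannot even be passed through after its deadline, as in a road network that floods. On a complete graph with metric lengths, this is exactly the problem of [11]. We extend the reduction to all graphs and find its limits there.

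**Our results.** Let N be the input length, and fix 0 < θ ≤ 1. An algorithm runs in *θ-time* if it takes time 2^{(log Δ)^θ (log N)^{O(1)}}. The algorithm of [11] runs in 1-time. The *Satisfiability Hypothesis* (SH), in the form used in [12], says that for no fixed δ > 0 can 3-SAT with m clauses be decided in deterministic time 2^{O(m^{1−δ})}.

Let h = ⌈1/θ⌉. Our main result is that, under SH, no deterministic θ-time algorithm approximates deadline TSP on graphs within Φ^h(1) − ε (Theorem 3.1). This holds already on *forest instances*, defined in Section 2. We complement it with a θ-time reduction to orienteering that has ratio Φ^h(α) + ε (Theorem 4.1). We may take α = 1+ε on forest instances, and α = 2+ε in general [4]. Under SH, the best θ-time ratio on forest instances is therefore an explicit step function of θ, whose first values are as follows.

| θ | 1 | [1/2, 1) | [1/3, 1/2) | [1/4, 1/3) |
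|---|---|---|---|---|
| Threshold on forest instances, Φ^h(1) | 1.58 | 2.13 | 2.67 | 3.20 |
| Upper bound on all graphs, Φ^h(2) | 2.54 | 3.07 | 3.60 | 4.12 |

The two rows differ by less than 1 for every h, and both tend to infinity.

Thus, on graphs, the factor 3 can be removed, but the rounding loss Φ(1) = e/(e−1) cannot. Nor can the dependence on Δ. Under SH, a quasi-polynomial-time constant-factor approximation is impossible as soon as log Δ may be (log n)^{ω(1)} (Corollary 3.7).

The upper bound also applies to metrics. It lowers the ratio 7.63+ε of [11] to 2.55, at the cost of a polylogarithmic factor in the exponent. It gives ratio O(h) with (log Δ)^{1/h} in the exponent, where [11, Remark 3.9] has (log Δ)/h.

Theorem 3.1 does not exclude a polynomial-time constant-factor approximation in metrics. It shows that such an algorithm would have to use the freedom to travel through expired nodes. For metrics we prove a weaker limit (Theorem 5.1). There is a class of symmetric metrics, closed under taking submetrics, on which orienteering has a randomized PTAS while deadline TSP is APX-hard under randomized reductions. So some loss is unavoidable for reductions that, like that of [11], call orienteering on submetrics. The constant in this result is small, and we do not optimize it.

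**Our techniques.** The lower bound goes through a problem of covering elements along a chain of a partial order. Geometrically increasing lengths and deadlines realize such an order as a graph, using O(log n) bits of Δ per member of the order. We then substitute a covering instance for every set of a hard set system. Each substitution changes the gap from α to Φ(α), and multiplies log Δ by roughly the size of the formula.

Two points need care if the thresholds are to be exact. First, a walk can use a shared element to cross between choices that were meant to be exclusive. We arrange the choices in a grid in which such crossings are allowed but rare. Second, the innermost level must cost almost no bits. We achieve this by packing many disjoint sets into each length scale.

For the upper bound, guessing even one arrival time exactly would cost a factor Δ. We show that, after giving up an ε fraction of the reward, quasi-polynomially many times suffice.

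**Related work.** Metric deadline TSP inherits APX-hardness from orienteering [2]. We know of no earlier separation of the two problems. Ren and Salavatipour [20] give quasi-polynomial approximation schemes in doubling metrics with quasi-polynomially bounded distances. Zhao and Xiao [23] give a polynomial-time O(√(log n/log log n))-approximation for orienteering with time windows, which covers metric deadline TSP. Their matching lower bound uses release times. Time-dependent orienteering [10] and routing in decaying trees [9] are related models of changing networks. Hajiaghayi and Yun [12] obtain a time–approximation trade-off under SH for directed Steiner tree.

Several of our ingredients are borrowed.

- Recursive composition of covering instances is due to Halperin and Krauthgamer [13], whose construction is the closest precursor of ours.
- The base set system is Feige's [7], and Lemma 3.4 is a form of the concave-coverage bounds in [1, 6]. The grid adapts a repetition trick of Lokshtanov, Marx and Saurabh [14].
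- The algorithm uses the regret savings of [2, 11] and the many-way recursion of Chekuri and Pál [5]. The guarantee of Lemma 4.3 is that of Fleischer et al. [8], and our proof follows [3, 21].
- Lemma 5.2 is a standard sparsification, in the manner of Trevisan [22].

## 2 Preliminaries and notation

An instance is an undirected graph G on n ≥ 2 nodes with a root r. Edge lengths c_e and deadlines D_v are nonnegative integers, and rewards π_v are nonnegative. Let Δ be the larger of 4 and the maximum edge length. Logarithms are binary.

A walk is *feasible from time τ* if, when started at τ, it is never at a node v later than D_v. We seek a walk from r, feasible from time 0, whose distinct nodes have maximum total reward. This maximum is opt.

The *snapshot* G_τ consists of the nodes with deadline at least τ and the edges between them of length at most τ. It contains everything that a walk can traverse entirely within [τ, 2τ]. A *forest instance* is one in which every snapshot is a forest. P2P orienteering on forests has an FPTAS, by rounding the rewards and using the usual knapsack dynamic program on trees.

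Let φ(x) = 1−e^{−x}, so that Φ^h(α) = 1/φ^h(1/α). On [0,∞), the function φ is increasing, concave and 1-Lipschitz. Writing x = 1/(2α), we have Φ(α) = (1+coth x)/2 ≥ α+1/2 and Φ′(α) = (x/sinh x)² < 1. Hence Φ^h(1) ≥ 1+h/2 and Φ^h(2) − Φ^h(1) < 1.

**Fastest walks.** Let d_τ(u,v) be the least length of a u–v walk feasible from time τ, or ∞ if there is none. Let U_τ(u) be the set of v for which it is finite. Starting a walk earlier preserves feasibility, so d_τ is nondecreasing in τ.

▶ **Lemma 2.1.** (a) *On U_τ(u), the function d_τ(u,·) is the distance from u in G[U_τ(u)].*

(b) *For each u, we can compute in polynomial time at most n* critical times *such that every integer τ ∈ [0,D_u] has a critical time τ′ ≥ τ with d_{τ′}(u,·) = d_τ(u,·).*

**Proof.** Write d = d_τ(u,·) and U = U_τ(u). Dijkstra's algorithm computes both.

Feasible walks stay in U, so d is at least the distance in G[U]. Suppose that an edge xy of G[U] had d(x)+c_{xy} < d(y). Appending it to a fastest walk to x would reach y before τ+d(y) ≤ D_y, contradicting the definition of d(y). This proves (a).

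Put τ′ = min_{v∈U}(D_v − d(v)). Shortest paths of G[U] remain feasible from τ′, so d is unchanged on [τ,τ′]. By (a), the set U shrinks at τ′+1. Starting at 0 and repeating from τ′+1 proves (b). ◀

## 3 Lower bounds for deadline TSP on graphs

▶ **Theorem 3.1.** *Fix ε > 0. The following hold for deadline TSP on graphs, even on forest instances with rewards in {0,1}.*

(a) *Assume SH, and fix 0 < θ ≤ 1. No deterministic θ-time algorithm has ratio Φ^{⌈1/θ⌉}(1) − ε.*

(b) *Every constant ratio is NP-hard.*

(c) *Ratio e/(e−1) − ε is NP-hard even when Δ ≤ n^{O_ε(1)}.*

**Overview and intuition.** Suppose that we must pick sets from a system that has an exact cover only if a given formula is satisfiable. If it is not, we do no better than if each element lay in a Poisson number of our sets, with mean 1. Now suppose that collecting a set is itself a hard task, on which we achieve only a fraction δ, independently for different sets. We then cover a fraction 1−e^{−δ}. Repeating this step gives the iterates of φ. The next definition keeps the repetition realizable by a graph.

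A *chain instance* I consists of a universe X and a partially ordered set of *cells*. Each cell z has an indexed family of pairwise disjoint subsets of X, and a quota k_z between 1 and the size of the family. We require:

(∗) If a set of cell y meets a set of cell z, then y and z are comparable.

A solution picks a chain of cells and at most k_z sets from each cell z of the chain. Let val(I) be the largest fraction of X covered by a solution.

### 3.1 From chains to walks

▶ **Lemma 3.2.** *Given a chain instance I with K cells, we can build in polynomial time a forest instance with rewards in {0,1}, with opt = |X|·val(I) and log Δ = O(K log n).*

**Proof.** Number the cells 1,…,K consistently with their order. Set τ_0 = 0 and

$$\ell_z=\tau_{z-1}+1,\qquad \ell'_z=(2|X|+2)\,\ell_z,\qquad \tau_z=(2k_z-1)\,\ell'_z .$$

The root has deadline 0. Each element of X is a node with reward 1 and deadline τ_K. Cell z contributes a *hub* and one *set node* for each of its sets, all with deadline τ_z. Only elements carry reward. The *edges of cell z* join each of its set nodes:

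- to the hub of z, with length ℓ′_z;
- to each element of its set, with length ℓ_z;
- to r and to all set nodes of cells y ≺ z, with length ℓ_z. We call these edges *links*.

Each cell multiplies the scale by O(n²), which gives the bound on Δ.

*Snapshots.* An edge of cell z lies in G_τ only if τ_{z−1} < τ ≤ τ_z, so a snapshot contains edges of at most one cell. It contains no link, since the earlier end of a link has deadline at most τ_{z−1}. The other edges of a cell form a tree, because its sets are disjoint.

*Solutions give walks.* Treat in order the cells from which the solution picks a set. Enter cell z by a link, move between the chosen set nodes through the hub, and make a round trip from each to each of its elements. If the previous cell was finished by τ_{z−1}, then this one is finished by

$$\tau_{z-1}+\ell_z+2|X|\ell_z+2(k_z-1)\ell'_z\le\tau_z .$$

*Walks give solutions.* Every edge at a node of cell z is longer than τ_{z−1}. So a feasible walk visits nodes of cell z only during (τ_{z−1}, τ_z]. It therefore visits cells in increasing order, and it never returns to r.

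Between two different set nodes of z, the walk must pass through the hub, because the sets are disjoint. Visiting k_z+1 of them would take time at least 2k_zℓ′_z > τ_z, so the quotas hold. The walk passes from one visited cell to the next by a link or through a common element. By (∗), the visited cells form a chain. Finally, every visited element is entered from a set node whose set contains it. ◀

### 3.2 The base set system

A *label cover* instance is a biregular bipartite graph (A,B,E) with a map p_e : [L] → Σ on each edge. A labeling f gives labels from [L] to A and labels from Σ to B. It satisfies e = uy if p_e(f(u)) = f(y). The *value* is the largest fraction of edges satisfied.

For every fixed σ > 0, 3-SAT with m clauses reduces in deterministic polynomial time to label cover with constant L and |Σ|. Satisfiable formulas give value 1, and unsatisfiable ones give value at most σ. We may require in addition either of the following:

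- (LC1) the degrees are bounded by a constant [7, 19];
- (LC2) |E| ≤ m^{1+o(1)} ([16]; see also [15]).

Fix an integer q ≥ 2. Let Ω be the set of tuples w = (y, e_1,…,e_q, ω), where y ∈ B, each e_i = u_iy is an edge at y, and ω is a map from Σ to [q]. For u ∈ A and a ∈ [L], define

$$S_{u,a}=\{w\in\Omega:\ u_i=u\text{ and }\omega(p_{e_i}(a))=i\text{ for some }i\}.$$

Each w lies in at most qL of these sets. The sets S_{u,a} and S_{u′,a′} are disjoint unless u and u′ have a common neighbor.

▷ **Claim 3.3.** If f satisfies every edge, then the sets S_{u,f(u)} cover Ω.

Indeed, the index i = ω(f(y)) shows that w is covered.

▶ **Lemma 3.4.** *For every ε ∈ (0,1) there are q and σ with the following property. Suppose that the label cover has value at most σ. Let 𝓕 be a set of λ|A| pairs (u,a), and let ν(w) count the pairs in 𝓕 with w ∈ S_{u,a}. Then, for all δ ∈ [0,1],*

$$\mathbb E_{w\in\Omega}\big[1-(1-\delta)^{\nu(w)}\big]\le\varphi(\delta\lambda)+\varepsilon(1+\lambda).\tag{1}$$

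**Proof.** Take q = ⌈2/ε⌉, C = 2q/ε and σ = ε/(qC)². Let F_u = {a : (u,a) ∈ 𝓕}. By biregularity, each u_i is uniform in A, and the e_i are independent given y. Call (y,e_1,…,e_q) *good* if the q sets p_{e_i}(F_{u_i}) are pairwise disjoint.

We first bound the probability of not being good. By Markov's inequality, some |F_{u_i}| exceeds C with probability at most qλ/C. Fix i ≠ j. Let ξ be the probability that F_{u_i} and F_{u_j} both have size at most C and have intersecting projections.

Draw two independent labelings f and f′ of A, each choosing uniformly from F_u when this list is nonempty. Label each y ∈ B by projecting f′ along a random edge at y. Together with f, this satisfies an expected fraction at least ξ/C² of the edges, so ξ ≤ C²σ. A tuple therefore fails to be good with probability at most qλ/C + q²C²σ = ελ/2 + ε.

Now fix a good tuple. Each b ∈ Σ lies in the projection of at most one list, say the i_b-th. Let m_b be the number of labels of that list projecting to b. Then ν ≤ Σ_b m_b·1[ω(b) = i_b], and these indicators are independent with mean 1/q. Applying Jensen's inequality to each factor gives

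$$\mathbb E_\omega(1-\delta)^{\nu}\ \ge\ \prod_b(1-\delta/q)^{m_b}=(1-\delta/q)^{\sum_i|F_{u_i}|}.$$

Over all tuples, the last exponent has mean qλ. By concavity, good tuples contribute at most 1−(1−δ/q)^{qλ} to the left side of (1). Since (1−δ/q)^q ≥ e^{−δ−1/q}, this is at most φ(δλ) + λ/q. Adding the two contributions proves (1). ◀

### 3.3 Composition

▶ **Lemma 3.5.** *Fix h ≥ 1 and ε ∈ (0,1), and take q and σ from Lemma 3.4. From a label cover with degrees d_A and d_B and constant alphabets, we can build in polynomial time a chain instance I_h with O(d_A d_B |A|^{h−1}) cells. If the label cover has value 1, then val(I_h) = 1. If it has value at most σ, then val(I_h) ≤ φ^h(1) + 4hε.*

**Proof.** *The first level.* Greedily color A with at most d_A d_B colors, so that distinct vertices with a common neighbor get different colors. The universe of I_1 is [L]×Ω. Its cells are the pairs (γ,j), where γ is a color in use and j ∈ [L]. We order them linearly, so (∗) holds.

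Cell (γ,j) contains the sets {s}×S_{u,a} for which u has color γ and a+s ≡ j (mod L). These sets are pairwise disjoint. The quota of the cell is the number of vertices of color γ.

If f satisfies every edge, the sets {s}×S_{u,f(u)}, over all s and u, meet each quota exactly and cover the universe. Suppose instead that the value is at most σ. A solution takes λ_s|A| sets in copy s of Ω. The quotas sum to L|A|, so the λ_s have average at most 1. The right side of (1) is increasing and concave in λ. Averaging it with δ = 1 gives val(I_1) ≤ φ(1)+2ε.

*Adding a level.* Given a chain instance I with universe X, we define I′ as follows. Let R = ⌈L/ε⌉. The new universe is [R]×Ω×X^{qL}. For each w ∈ Ω, give distinct indices ι_w(u,a) ∈ [qL] to the pairs with w ∈ S_{u,a}.

For every (u,s,a) ∈ A×[R]×[L], create a *block*. This is a copy of I in which each set Y ⊆ X is replaced by

$$\{(s,w,x):\ w\in S_{u,a},\ x_{\iota_w(u,a)}\in Y\}.$$

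Order A arbitrarily. Block (u,s,a) precedes a different block (u′,s′,a′) if u < u′, or if u = u′, s ≤ s′ and a ≤ a′. Cells of different blocks compare as their blocks do.

The sets of each cell remain disjoint, and (∗) is inherited within a block. Two blocks that share an element have the same s, and any two blocks with the same s are comparable. So I′ is a chain instance, with |A|RL times as many cells as I.

▷ **Claim 3.6.** If the label cover has value 1 and val(I) = 1, then val(I′) = 1. If it has value at most σ, then val(I′) ≤ φ(val(I)) + 4ε.

In the first case, let f satisfy every edge. The blocks (u,s,f(u)) form a chain. Using a full cover of I in each of them covers the universe, by Claim 3.3.

In the second case, put δ = val(I). Fix a solution of I′, and let 𝓕_s be the set of pairs (u,a) whose block (u,s,a) it uses. A chain in the grid [R]×[L] has fewer than R+L points. Hence the numbers λ_s = |𝓕_s|/|A| have average at most 1+ε.

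In each block used, the solution induces a solution of I, which covers at most a δ fraction of X. For fixed s and w, different blocks read different coordinates of x. So a uniformly random x makes (s,w,x) covered with probability at most 1−(1−δ)^{ν(w)}, where ν refers to 𝓕_s. Averaging (1) over s gives

$$\mathrm{val}(I')\le\varphi(\delta(1+\varepsilon))+\varepsilon(2+\varepsilon)\le\varphi(\delta)+4\varepsilon .$$

This proves the claim.

Let I_{j+1} = I_j′. The value bounds follow by induction, since φ is increasing and 1-Lipschitz. As h, q, L and |Σ| are constants, I_h has polynomial size. ◀

**Proof of Theorem 3.1.** Lemmas 3.5 and 3.2 give forest instances of size N = m^{O(1)} with a gap arbitrarily close to Φ^h(1). Part (b) follows because Φ^h(1) ≥ 1+h/2. For (c), use h = 1 and (LC1), so that the number of cells is constant.

For (a), use h = ⌈1/θ⌉ and (LC2). Since θ(h−1) < 1, we can fix η ∈ (0,1) with κ := θ(h−1+3η) < 1.

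If one side of the label cover has at most m^{1−η} vertices, we enumerate the labelings of that side. This decides whether the value is 1 in time 2^{O(m^{1−η})}. Otherwise both degrees are at most m^{η+o(1)}, so log Δ ≤ m^{h−1+2η+o(1)}. A θ-time algorithm with ratio Φ^h(1) − ε then decides the formula in time 2^{O(m^κ)}. Together, the two cases contradict SH. ◀

▶ **Corollary 3.7.** *Assume SH, and let g(n) → ∞. Deadline TSP on graphs with log Δ ≤ (log n)^{g(n)} has no deterministic quasi-polynomial-time constant-factor approximation.*

**Proof.** Suppose that one runs in time 2^{(log N)^c} with c ≥ 1. Take the instances of Theorem 3.1(b) with a larger gap, and add isolated nodes until n = 2^{⌈m^{1/(2c)}⌉}. Now log Δ ≤ m^{O(1)} = (log n)^{O(1)}, so the algorithm applies for large m. It decides the formula in time 2^{O(√m)}. ◀

## 4 A matching reduction to orienteering

▶ **Theorem 4.1.** *Fix ε > 0, α ≥ 1 and 0 < θ ≤ 1. Suppose that P2P orienteering has a deterministic polynomial-time α-approximation on induced subgraphs of the snapshots of the input. Then deadline TSP on graphs has a deterministic θ-time algorithm with ratio Φ^{⌈1/θ⌉}(α) + ε.*

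**Overview and intuition.** We cut a near-optimal walk into about log Δ pieces, each of which can be replaced by any solution of a suitable orienteering instance. The pieces begin and end at times from a short list. We then guess their boundaries in h rounds, and each round costs one application of Φ.

A *checkpoint* is a pair (u,T) of a node and a time T ≥ 0. The *legs* from (u,T) to (v,T′) are the following walks:

- (L1) one fixed fastest u–v walk feasible from T, provided that T + d_T(u,v) ≤ T′;
- (L2) for each critical time τ of u with v ∈ U_τ(u) and T′ ≤ τ + d_τ(u,v), every u–v walk in G_τ[U_τ(u)] of length at most T′−T.

Every leg is feasible from T and ends by T′. To check this for (L2), suppose that the walk is at x with length y still to go. By Lemma 2.1(a), the time is at most

$$T'-y\le\tau+d_\tau(u,v)-y\le\tau+d_\tau(u,x)\le D_x .$$

Consecutive legs starting from (r,0) therefore form a feasible walk. Given two checkpoints and any node weights, at most n orienteering calls find a leg with at least 1/α of the maximum weight. Shortest-path computations detect when no leg exists.

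▶ **Lemma 4.2.** *Let ε ∈ (0,1). For some M = O(ε^{−1} log² n), we can list a set 𝒯 of n^{O(M)} log Δ times with the following property. Some sequence of O(M log nΔ) consecutive legs from (r,0), with all checkpoint times in 𝒯, collects reward at least (1−ε)·opt.*

**Proof.** Put Λ = ⌈2 log n⌉, C = ⌈Λ/ε⌉ and M = Λ(C+1). Let Γ consist of the edge lengths and the finite values d_τ(u,v) at critical times, so |Γ| = O(n³). Let 𝒯 consist of the nonnegative numbers

$$\gamma+a\cdot 2^j/(2n^2),$$

where γ is a sum of at most M members of Γ, and a and j are integers with |a| ≤ 4Mn² and 0 ≤ j ≤ log(n²Δ).

Take an optimal walk v_0,…,v_ℓ with arrival times t_0,…,t_ℓ. Removing closed subwalks between successive first visits lets us assume ℓ < n². Charge each reward to the position of its first visit. The *weight* of an interval [i,j] of positions is the charge strictly inside it, and its *regret* is

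$$\mathrm{reg}[i,j]=t_j-t_i-d_{t_i}(v_i,v_j).$$

Regrets are nonnegative integers. Concatenating fastest walks shows that reg[i,j] + reg[j,k] ≤ reg[i,k]. In particular, regret is monotone under inclusion. We call an interval [p−1,p] a *step*.

*Marking intervals.* The dyadic intervals [a2^j,(a+1)2^j] inside [0,ℓ] form at most Λ levels. Scan each level from left to right, keeping the C intervals of largest regret seen so far. An interval that enters this list takes one of C colors: an unused color if there is one, and otherwise the color of the interval it evicts. Then *mark* the color class of least total weight on that level. The marked intervals of all levels have total weight at most Λ·opt/C ≤ ε·opt. They also have the following property.

(†) If no marked interval inside [0,p] has regret at least x, then [0,p] splits into at most M intervals, each of which is a step or has regret below x.

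Indeed, each level has fewer than C intervals of regret at least x inside [0,p]. Otherwise the list at that point of the scan would consist of such intervals, and it would include every color. Write [0,p] as a union of at most Λ dyadic intervals. Repeatedly halve any that has regret at least x and is not a step. There are fewer than ΛC halvings, which proves (†).

*Dropping intervals.* The maximal marked intervals have disjoint interiors. Set s_0 = 1/2. For e = 1,2,…, let J_e be the first maximal marked interval with regret at least 2s_{e−1}, if there is one. Let s_e be the largest power of two not exceeding reg J_e. The J_e occur from left to right, and there are O(log nΔ) of them.

*Epoch e* runs from the end of J_e to the start of J_{e+1}. Epoch 0 starts at 0, and the last epoch ends at ℓ. If p lies in epoch e, then every marked interval inside [0,p] lies in a maximal one that ends no later than epoch e does. It therefore has regret below 2s_e, and (†) applies with x = 2s_e. Consequently there is a sum γ_p of at most M members of Γ with

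$$0\le t_p-\gamma_p\le 2Ms_e .$$

In epoch 0 we have t_p = γ_p, since regrets below 1 are zero.

*Choosing times.* We assign to each position p of an epoch a time T_p ∈ 𝒯, and call g_p = t_p − T_p its *lead*. In epoch 0, take T_p = t_p. In epoch e ≥ 1, put η = s_e/(2n²), and choose T_p ∈ γ_p + ηℤ with

$$s_e-(p+1)\eta<g_p\le s_e-p\eta .$$

The leads decrease along this epoch and lie in (s_e/2, s_e]. Also T_p ≥ 0, because s_e ≤ reg J_e ≤ t_p, and |T_p − γ_p| ≤ 4Mn²η. So T_p ∈ 𝒯.

*Cutting epochs into pieces.* By (†), epoch e splits into at most M intervals, each a step or of regret below 2s_e. From an interval of the second kind, repeatedly remove the shortest prefix with regret above s_e/2. By superadditivity this happens at most three times. Separating the last step of each prefix leaves at most seven pieces, each a step or of regret at most s_e/2.

Also make a separate piece of each step with t_{p−1} < 2^j ≤ t_p for some integer j ≥ 0. There are now O(M log nΔ) pieces in all. Every piece [i,j] that is not a step satisfies

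$$\mathrm{reg}[i,j]\le g_j\le g_i\qquad\text{and}\qquad t_j-t_i\le t_i.\tag{2}$$

*Checking the legs.* For each piece or dropped interval [i,j], we exhibit a leg from (v_i,T_i) to (v_j,T_j).

- If [i,j] = J_e, then T_i + d_{T_i}(v_i,v_j) ≤ t_j − reg J_e ≤ t_j − s_e ≤ T_j. So (L1) applies.
- If [i,j] is a step of an epoch, its edge is feasible from T_i ≤ t_i, and g_j ≤ g_i. So (L1) applies.
- Otherwise, let τ ≥ t_i be the critical time of v_i given by Lemma 2.1(b). By (2), T_j ≤ t_j − reg[i,j] ≤ τ + d_τ(v_i,v_j). The original subwalk stays in U_τ(v_i), uses edges of length at most t_i ≤ τ, and has length at most T_j − T_i. So it is a leg of type (L2).

These legs visit every position that is not strictly inside some J_e. They lose reward at most ε·opt. ◀

▶ **Lemma 4.3.** *Let 𝒲_1,…,𝒲_b be nonempty families of node sets, and let 0 < β ≤ 1. Suppose that each family has an oracle which, for any nonnegative node weights, returns a member with at least β times the maximum weight. For any integer H ≥ 2, using bH calls and polynomial extra time, we can pick one member of each family so that their union has at least φ(β) − 1/H times the best possible reward.*

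**Proof.** Let W*_1,…,W*_b be a best choice, with reward Z. Run H rounds, each calling every oracle once. Let n_v count the sets returned so far that contain v. Each call uses the current weights μ_v = π_v(1−1/H)^{n_v}. Put F = Σ_v(π_v − μ_v).

A returned set W raises F by μ(W)/H, and weights only decrease. So if μ′ and F′ are the values at the end of a round, that round gains at least

$$\frac{\beta}{H}\sum_i\mu'(W_i^*)\ge\frac{\beta}{H}(Z-F').$$

After H rounds, Z − F ≤ (1+β/H)^{−H}Z ≤ (e^{−β} + 1/H)Z.

Now pick one of the H answers of each oracle, uniformly and independently. If v lies in n_{v,i} answers of oracle i, it is missed with probability ∏_i(1−n_{v,i}/H) ≤ (1−1/H)^{n_v}. The expected reward is thus at least F. The method of conditional expectations makes the choice deterministic. ◀

**Proof of Theorem 4.1.** Apply Lemma 4.2 with a small constant ε′. Let k be its bound on the number of legs, and put b = ⌈k^{1/h}⌉, where h = ⌈1/θ⌉. We use only the Q = n|𝒯| checkpoints with times in 𝒯.

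Let 𝒲^j(x,x′) be the family of concatenations of b^j consecutive legs from checkpoint x to checkpoint x′. For j = 0, we have an oracle with β_0 = 1/α that also detects emptiness. To obtain an oracle for 𝒲^{j+1}, try all choices of b−1 intermediate checkpoints. Apply Lemma 4.3 to each choice whose b families are nonempty, and keep the best answer. This gives β_{j+1} = φ(β_j) − 1/H, and hence β_h ≥ φ^h(1/α) − h/H.

The trivial walk is a leg from (r,0) to itself. So the walk of Lemma 4.2 belongs to 𝒲^h((r,0),x′) for some x′, and trying every x′ earns at least (1−ε′)β_h·opt. For small ε′ and a large constant H, the ratio is at most Φ^h(α) + ε.

The running time is Q^{O(bh)}N^{O(1)}. Since log Q = (log N)^{O(1)} and b ≤ (log Δ)^θ (log N)^{O(1)}, this is θ-time. ◀

## 5 A separation in symmetric metrics

Call a pair of points *short* if their distance is below 4. Let 𝓜 be the class of finite symmetric metrics with distances in {2,3,4} whose short pairs form no cycle of fewer than log log n edges. This class is closed under taking submetrics.

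▶ **Theorem 5.1.** (a) *P2P orienteering with arbitrary nonnegative rewards has a randomized PTAS on 𝓜.*

(b) *For some absolute ε_0 > 0, deadline TSP on 𝓜 is NP-hard to approximate within 1+ε_0 under bounded-error randomized reductions. This holds even if the non-root nodes have unit rewards and only two distinct deadlines.*

Consequently, no quasi-polynomial-time reduction that calls orienteering only on submetrics turns every ratio α into α+ε for every ε > 0, unless NP has randomized quasi-polynomial-time algorithms.

We say that an edge of length c *saves* 4−c.

**Proof of part (a).** Let the ends be s and t, let the length bound be B, and let ε be small. If log log n < 1/ε, use brute force. Also try all paths with fewer than 1/ε interior nodes. We may now assume that an optimal path has at least 1/ε interior nodes. Then B ≥ 8, so any single node can be visited. Rounding rewards down to multiples of ε·max_v π_v/n therefore loses at most an ε fraction.

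Consider pairs (S,F), where S is a set of at least 1/ε nodes other than s and t, and F is a set of short edges on S with degrees at most 2. Define the cost of the pair as 4|S| minus the savings of F. The interior of an optimal path gives a pair of cost at most B.

Adding a loop at each omitted node turns such pairs into degree-constrained subgraphs, and these reduce to perfect matchings by Tutte's standard construction. The size, savings and rounded reward can be packed into one polynomially bounded weight. A perfect matching of any prescribed such weight can be found in randomized polynomial time [17]. So we can find a pair of cost at most B with maximum rounded reward.

The set F has at most ε|S| cycles. Open them, and join the resulting paths into an s–t path of length at most B+4+2ε|S|. Deleting j consecutive interior nodes shortens a path by at least 2j−2. Take j = ⌈ε|S|⌉+3 ≤ 5ε|S|, and delete the least rewarding of ⌊|S|/j⌋ disjoint stretches of j nodes. This restores the length bound and loses an O(ε) fraction. ◀

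▶ **Lemma 5.2.** *There are absolute constants d and γ > 0 for which the following problem is NP-hard under bounded-error randomized reductions. We are given a 3-CNF formula with m clauses, at most d occurrences of each variable, and incidence graph of girth Ω(log m). Decide whether it is satisfiable or every assignment falsifies at least γm clauses.*

**Proof.** For some γ_0 > 0, the problem without the girth condition is NP-hard with three distinct variables per clause and five occurrences per variable [7, 18]. Let such a formula have m_0 clauses, and put C = ⌈4/γ_0²⌉. Make m_0 copies of each variable and Cm_0 copies of each clause. Each clause copy picks independent uniform copies of its three variables. There are m = Cm_0² clauses, and satisfiability is preserved.

In a no-instance, any fixed assignment to the copies falsifies at least γ_0m clauses in expectation. By Hoeffding's inequality, it falsifies fewer than γ_0m/2 with probability at most e^{−2m_0²}. There are at most 2^{m_0²} assignments, so with high probability none does.

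A given clause contains a variable with more than d occurrences with probability at most 15C/d, by Markov's inequality. The expected number of cycles through j clauses is at most m_0·15^j·(Cm_0)^j·m_0^{−j} = m_0(15C)^j. Summed over j ≤ (log m_0)/(2 log 15C), this is O(m_0^{3/2}) = o(m).

Delete all clauses with an overused variable, and one clause from each of these cycles. For a large constant d and large m_0, this deletes at most γ_0m/4 clauses with probability at least 0.9. So γ = γ_0/4 works. ◀

**Proof of part (b).** Start from a formula given by Lemma 5.2. A *domino* is a pair of nodes, its *head* and *tail*, at distance 2.

A variable with t ≥ 1 occurrences gets dominoes X_1,…,X_{4t} and Y_0,…,Y_{4t}. The head of X_i is at distance 3 from the heads of Y_{i−1} and Y_i. Each positive occurrence gets its own *port* among Y_1,Y_3,…,Y_{2t−1}. Each negative occurrence gets its own port among Y_{2t},Y_{2t+2},…,Y_{4t−2}. Each clause gets a domino Z, whose head is at distance 3 from the tails of its three ports. All other distances, including those to the root, are 4.

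There are Θ(m) nodes. Each variable gadget is a tree of short pairs, so the short pairs have girth Ω(log m). Hence the metric is in 𝓜 for large m.

Call the X_i with odd i and all the Z-dominoes *red*. Let ρ count the red X-dominoes, and let n_X and n_Y count all X- and Y-dominoes. Red nodes have deadline T_1 = 11ρ+5m. The other nodes have deadline T_2 = 5(n_X+m)+6n_Y.

A variable gadget is in *state w* if the route joins X_i to Y_{i−1} for i ≤ w, and to Y_i for i > w. A positive port is then joined to a red X-domino only if w < 2t, and a negative port only if w > 2t. In state 0 all positive ports are so joined, and in state 4t all negative ports are.

*Completeness.* Given a satisfying assignment, put true variables in state 0 and false variables in state 4t. Attach each Z to the port of one true literal. Entering and traversing an X-domino followed by its Y-domino takes time 11, and an attached Z takes 5 more. Traverse these short paths, starting with those that contain a red X-domino. All red nodes are visited by T_1. The remaining paths, and the one unused Y-domino per variable, are finished at T_2. So every node is collected.

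*Soundness.* Let P be a feasible simple path that misses k nodes. Credit the saving of a length-2 edge to its domino, and that of a length-3 edge to its X- or Z-domino. An X- or Z-domino receives at most 3, since all its credited edges meet its head. A Y-domino receives at most 2. Call a domino *tight* if it attains its maximum.

The length of a rooted path is four times its number of non-root nodes, minus its savings. Since P has length at most T_2, at most 4k dominoes are not tight.

Call a variable *clean* if all its dominoes are tight. For a clean variable, P uses the internal edge of each domino. It also uses exactly one length-3 edge at each X-head, and at most one at each Y-head. So the gadget is in some state w. Set the variable true if w < 2t, and false otherwise. Set the other variables arbitrarily.

Let u count the falsified clauses whose domino is tight and whose variables are all clean. At most u+4dk clauses are falsified in total. Each of these u clauses is joined by P to one of its ports, and that port is not joined to a red X-domino.

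Let P′ be the part of P completed by time T_1+5. It contains all red nodes of P, and hence at least ρ+m−k whole red dominoes. It also contains every tight Y-domino joined to a red node. There are at least ρ−8dk+u of these, since each unclean variable has at most 2d red X-dominoes.

In the length of P′, a whole X- or Z-domino accounts for at least 5, a whole Y-domino for at least 6, and any other domino for at least 0. Therefore

$$5(\rho+m-k)+6(\rho-8dk+u)\le 11\rho+5m+5 .$$

So u = O(dk+1). In a no-instance we have γm ≤ u+4dk, which forces k = Ω(m). Every feasible path then misses a fixed positive fraction of the nodes. ◀
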